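# Online Learning with Optimism and Delay at Every Time Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimistic learner with feedback delay $D$ receives a hint for the sum of the subgradients it has not yet seen. Existing regret bounds charge for the hint errors one round at a time. We give a self-tuned algorithm that is charged for the error sequence $\epsilon$ as a whole. Its regret is $O(\sqrt{\log\log D}\,\|\epsilon\|_{U^2})$ plus a term involving a single delay window, where $\|\epsilon\|_{U^2}$ is the cost of the cheapest decomposition of $\epsilon$ into step sequences. The algorithm also retains the AdaHedgeD guarantee of Flaspohler et al. (2021), with an arbitrarily small loss in the leading constant. When hint errors partially cancel, the new bound improves on that guarantee, and on later ones, by polynomial factors in $D$. We prove that the factor $\sqrt{\log\log D}$ is necessary. We also determine, up to universal constants, the one-dimensional minimax regret for every concave modulus of continuity of $\epsilon$ that levels off at the delay.

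## 1 Introduction

In online convex optimization, a learner picks a play $w_t\in W$ in each round $t$ and pays a convex loss $\ell_t(w_t)$. Its performance against $u\in W$ is measured by $\mathrm{Regret}_T(u)=\sum_{t=1}^T \ell_t(w_t)-\ell_t(u)$. Under a delay $D$, the subgradient $g_t\in\partial\ell_t(w_t)$ arrives only at the end of round $t+D$. An optimistic learner compensates with a hint $h_t$ for the missing sum $\sum_{s=t-D}^t g_s$. This paper studies how regret depends on the hint errors

$$\epsilon_t= h_t-\textstyle\sum_{s=t-D}^t g_s .$$

The best guarantees we know of come in two incomparable forms. The AdaHedgeD algorithm of Flaspohler et al. (2021) has leading term of order $(\sum_t\|\epsilon_t\|_*\min(\|\epsilon_t\|_*,\|g_t\|_*))^{1/2}$. It benefits when errors cancel within a window, but it pays for a persistent error again in every round. The second form applies when $h_t$ is a sum of per-round guesses $\tilde g_s$. Replication and the multi-anchor method of Esposito et al. (2026) then give $((D+1)\sum_t\|g_t-\tilde g_t\|_*^2)^{1/2}$, which ignores cancellation.

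We exploit persistence and cancellation together, at all time scales, without being told which scales matter. Our contributions are:

1. A variant of follow-the-regularized-leader (FTRL) whose analysis yields the entire square variation of its plays as a negative term, losing only a factor $\log\log D$ (Lems. 3 and 4, Thm. 5).
2. A self-tuned algorithm that achieves the better of the AdaHedgeD bound and a new bound with leading term $\sqrt{\log\log D}\,\|\epsilon\|_{U^2}$ (Thm. 6, our main result).
3. A matching lower bound for every $D$ (Thm. 7), and minimax rates for errors with a given modulus of continuity (Thm. 8).
4. An extension to variable, out-of-order delays that also retains the leading term of Esposito et al. up to a constant factor (Thm. 10).

**Notation.** We write $[T]=\{1,\dots,T\}$, $x_{i:j}=\sum_{s=i}^j x_s$, $x_I=\sum_{s\in I}x_s$ and $(x)_+=\max(x,0)$. Intervals are sets of consecutive integers, and sequences vanish at indices $s\le0$. The set $W\subset\mathbb R^d$ is compact and convex, with diameter $\Delta>0$ in a norm $\|\cdot\|$ whose dual is $\|\cdot\|_*$. The regularizer $\psi:W\to[0,\infty)$ is continuous and $1$-strongly convex in that norm. Throughout,

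$$n=D+1,\qquad L=12+\lceil 2\log_2\log_2(64n)\rceil .$$

## 2 Preliminaries: Optimistic Delayed FTRL

Let $S_t=g_{1:t}$. Before round $t$, the learner knows the estimate $\hat S_t=S_{t-n}+h_t=S_t+\epsilon_t$. For $\lambda\ge0$ define the concave function

$$\Phi_\lambda(y)=\min_{w\in W}\ \langle y,w\rangle+\lambda\psi(w),$$

and let $w_\lambda(y)$ be a minimizer. We call round $t$ *plain* if $w_t=w_{\lambda_t}(\hat S_t)$. This is the ODAFTRL update of Flaspohler et al. Their bounds use the quantities

$$a_t=\Delta\min(\|\epsilon_t\|_*,\|g_t\|_*),\qquad b_t=\tfrac12\|\epsilon_t\|_*^2-\tfrac12(\|\epsilon_t\|_*-\|g_t\|_*)_+^2 .$$

For any $\alpha>0$, their Thm. 12 states that AdaHedgeD satisfies

$$\mathrm{Regret}_T(u)\le\Big(\frac{\psi(u)}{\alpha}+1\Big)M,\qquad M=2\max_{t\in[T]}a_{t-D:t-1}+\sqrt{\textstyle\sum_{t=1}^T (a_t^2+2\alpha b_t)} .\tag{1}$$

We analyze all plays, plain or not, through the *gaps*

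$$\delta_t=\langle g_t,w_t\rangle-\Phi_{\lambda_t}(S_t)+\Phi_{\lambda_t}(S_{t-1}).$$

The next lemma restates their analysis in this notation. A proof is included in App. B.

**Lemma 1 (Gap bounds).** *For arbitrary plays and non-decreasing $\lambda_t\ge0$,*

$$\mathrm{Regret}_T(u)\le\lambda_T\psi(u)+\delta_{1:T}\qquad\text{and}\qquad\delta_t\le\Delta\|g_t\|_* .$$

*If round $t$ is plain, then also $\delta_t\le a_t$ and $\lambda_t\delta_t\le b_t$.*

## 3 Optimism at Every Time Scale

### 3.1 Hint Errors as a Path

A *step sequence* has the form $\sum_{I\in\mathcal I}v_I\mathbf 1_I$, where $\mathcal I$ is a family of disjoint intervals in $[T]$ and $v_I\in\mathbb R^d$. Its *cost* is $(\sum_I\|v_I\|_*^2)^{1/2}$, whatever the lengths of the intervals. Define

$$\|\epsilon\|_{U^2}=\inf\Big\{\textstyle\sum_j\mathrm{cost}(f_j)\ :\ \epsilon=\sum_j f_j\text{ is a finite sum of step sequences}\Big\}.$$

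This is a discrete form of the atomic $U^2$ norm from harmonic analysis (Koch & Tataru, 2005; Hadac et al., 2009). App. C proves the following comparisons.

**Proposition 2 (Upper bounds on the $U^2$ norm).**

1. *$\|\epsilon\|_{U^2}^2\le\sum_t\|\epsilon_t\|_*^2$.*
2. *If $\epsilon=\sum_jv_j\mathbf 1_{I_j}$ for finitely many nonempty intervals $I_j\subseteq[T]$, and $p_j>0$ satisfy $\sum_{j:\,t\in I_j}p_j\le1$ for all $t$, then $\|\epsilon\|_{U^2}^2\le\sum_j\|v_j\|_*^2/p_j$.*
3. *If $h_t=\tilde g_{t-D:t}$, then $\|\epsilon\|_{U^2}^2\le n\sum_t\|g_t-\tilde g_t\|_*^2$.*
4. *$\|\epsilon\|_{U^2}\le\frac12\sum_{k\ge0}\big(2^{-k}\sum_{t=1}^T\|\epsilon_t-\epsilon_{t-2^k}\|_*^2\big)^{1/2}$.*

### 3.2 Anchored FTRL

Our algorithm rests on the following observation.

> *An error that stays constant over an interval costs only as much as the learner's net displacement over that interval.*

The usual FTRL analysis supplies negative terms only for displacements between consecutive rounds. To obtain them for longer intervals, we tie each play to earlier rounds, called anchors.

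A *run* starts at some round $\tau$. It uses a fixed $\lambda>0$ and observable estimates $Y_t=S_t+\zeta_t$. Before each round $t\ge\tau$, it selects a probability distribution $\mu_t$ on $\{\tau,\dots,t\}$ such that

$$\mu_t(t)>0\qquad\text{and}\qquad p_{s,t}:=\mu_{t-1}(s)-\mu_t(s)\ge0\quad\text{for }\tau\le s<t .$$

It then plays

$$w_t=w_\lambda(y_t),\qquad\text{where $y_t$ solves}\quad\textstyle\sum_{s=\tau}^t\mu_t(s)\,y_s=Y_t.\tag{AFTRL}$$

The following bound is proved in App. D.

**Lemma 3 (AFTRL gap bound).** *At every round $t$ of a run,*

$$\delta_{\tau:t}\le\Delta\|\zeta_t\|_*+\sum_{s=\tau}^{t-1}\langle\zeta_s,w_{s+1}-w_s\rangle-\frac\lambda2\sum_{\tau\le s<s'\le t}p_{s,s'}\|w_{s'}-w_s\|^2 .$$

### 3.3 Multiscale Anchors

The intervals in the best decomposition of $\epsilon$ are unknown to the learner. We therefore want the negative term in Lem. 3 to compete with *every* partition of time, although each $\mu_t$ is chosen online.

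Fix $\alpha>0$ and $\gamma\in(0,1]$. A *multiscale run* subtracts the most recently observed error from its estimate, so that $Y_t=\hat S_t-\epsilon_{t-n}$. It proceeds in blocks that begin at the rounds $t_0=\tau,\tau+n,\tau+2n,\dots$

- **At round $t_0$.** Let $\mu_{t_0}$ be the point mass at $t_0$. Set $r_k=2^{-k}\Delta$, and let $K\ge0$ be the least integer with $nLr_K^2\le\gamma\alpha/(8t_0^2)$. Give each scale $k\in\{0,\dots,K\}$ the anchor $\sigma_k=t_0$ and the mass $m_k=0$.
- **At each round $t_0<t<t_0+n$:**
  1. *Play.* Let $\mu_t$ put mass $m_k$ on $\sigma_k$ for each $k$, and the remaining mass on $t$. Play AFTRL.
  2. *Fire.* Each scale with $\|w_t-w_{\sigma_k}\|\ge r_k$ fires. It sets $\sigma_k\leftarrow t$ and $m_k\leftarrow2m_k+2^{-L}$.
  3. *Damp.* Let $z_t\ge0$ be the least number with $\sum_km_ke^{-z_t/r_k^2}\le\frac14$. Set $m_k\leftarrow m_ke^{-z_t/r_k^2}$ for all $k$.

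These distributions are admissible. The mass on a round $s<t$ cannot increase from $\mu_t$ to $\mu_{t+1}$, and $\mu_{t+1}(t)\le\frac14<\frac34\le\mu_t(t)$.

The next lemma, proved in App. E, is the core of the paper. It holds for any sequence of points in any metric space of diameter at most $\Delta$.

**Lemma 4 (Capturing the square variation online).** *For a block starting at $t_0$ and any $t_1\in[t_0,t_0+n]$, let*

$$V^2=\max_{t_0\le s_0<\dots<s_j\le t_1}\sum_{i=1}^j\|w_{s_i}-w_{s_{i-1}}\|^2,\qquad G=\sum_{t_0\le s<t\le t_1}p_{s,t}\|w_t-w_s\|^2 .$$

*Then $V^2\le1500\,L\,(G+nLr_K^2)$.*

App. F combines Lems. 3 and 4 to obtain the following result.

**Theorem 5 (Multiscale AFTRL regret).** *At every round $t\le T$ of a multiscale run,*

$$\delta_{\tau:t}\le\frac{6000\,L}{\lambda}\|\epsilon\|_{U^2}^2+2\Delta\max_{s\in[T]}\|\epsilon_s\|_*+\frac{\gamma\alpha\lambda}{8}.$$

*If one run covers all of $[T]$, adding $\lambda\psi(u)$ to the right side bounds $\mathrm{Regret}_T(u)$.*

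**Related work.** We take the idea of using several anchors to obtain long-range negative terms from Esposito et al. (2026), who build on Banker-OMD (Huang et al., 2023). Lem. 3 is an FTRL counterpart of their mirror descent analysis. Their anchors are tied to the rounds with pending or newly arrived feedback. Ours are chosen from the geometry of the plays, which is what makes Lem. 4 possible. Stopping at dyadic distances is the standard device behind Lépingle's inequality (Pisier & Xu, 1988; Zorin-Kranich, 2020). Giving every scale the same mass would lose a logarithm. Our adaptive masses borrow from fixed share (Herbster & Warmuth, 1998) and from multi-scale experts (Bubeck et al., 2017).

## 4 Self-tuned Learning at Every Time Scale

Thm. 5 needs a well-chosen $\lambda$, and it lacks the robustness of (1) to very poor hints. We address both issues by interleaving plain rounds with multiscale runs. The plain rounds tune $\lambda$. A run is allowed only while the cumulative gap of all runs, and the risk hidden in the unobserved window, remain small.

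Call a round *anchored* if it belongs to a run, and define

$$B_t=\sum_{s\le t-n,\ s\text{ plain}}(\delta_s)_+,\qquad E_t=\sum_{s\le t,\ s\text{ anchored}}\delta_s,$$

$$P_t=\Delta\|\hat S_{t-D}-S_{t-n}\|_*+\Delta\sum_{s=t-D+1}^t\|\hat S_s-\hat S_{s-1}\|_* .$$

The values $B_t$, $E_{t-n}$ and $P_t$ are known before $w_t$ is chosen. In round $t$, the **AnchorHedgeD** algorithm applies the first rule that fits.

1. If round $t-1$ was anchored and $E_{t-n}+P_t\le\gamma\alpha\lambda_{t-1}$, continue that run with $\lambda_t=\lambda_{t-1}$.
2. If $B_t>0$ and $E_{t-n}+P_t\le\gamma B_t/2$, start a new multiscale run with $\lambda_t=B_t/\alpha$.
3. Otherwise, play a plain round with $\lambda_t=B_t/\alpha$.

Our main result, proved in App. G, uses two single-window quantities:

$$A=\max_{t\in[T]}a_{t-D:t},\qquad\Gamma=\Delta\max_{t\in[T]}\|\epsilon_t\|_*+\Delta\max_{t\in[T]}\sum_{s=t-D}^t\big(\|g_s\|_*+\|\epsilon_s-\epsilon_{s-1}\|_*\big).$$

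**Theorem 6 (AnchorHedgeD regret).** *Fix $\alpha>0$ and $\gamma\in(0,1]$, and let $M$ be as in (1). For all convex losses, all hints, all $T$ and all $u\in W$, AnchorHedgeD satisfies*

$$\mathrm{Regret}_T(u)\le\Big(\frac{\psi(u)}\alpha+1+\gamma\Big)\min\Big\{M,\ \frac{300}{\gamma}\Big(\sqrt{\alpha L}\,\|\epsilon\|_{U^2}+\Gamma\Big)\Big\}+2A .$$

The first branch reproduces (1) up to a factor $1+\gamma$ and the term $2A$. Since $A\le M$, the bound never exceeds $3+\gamma$ times (1). Both $A$ and $\Gamma$ are $O(n)$ when $\|g_t\|_*$ and $\|h_t-h_{t-1}\|_*$ are $O(1)$ and $\|h_t\|_*=O(n)$.

The algorithm is deterministic. It needs neither the horizon nor any bound on the subgradients or errors. Each round takes a constant number of FTRL minimizations, one scalar root search, and $O(K+1)$ vector operations, where $K$ grows logarithmically in $tn$.

To quantify the gain, suppose that $\|g_t\|_*\le1$ and $h_t=\tilde g_{t-D:t}$. Suppose also that, for a fixed $H\in(0,1)$,

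$$\|\tilde g_I-g_I\|_*\le|I|^H\qquad\text{for all intervals with }|I|\le n .$$

Then $\|\epsilon_t-\epsilon_s\|_*\le2\min(|t-s|,n)^H$, and Prop. 2(4) applies. The table gives the order of each guarantee. It treats $\alpha$, $\gamma$, $\Delta$ and $\psi(u)$ as constants and omits terms that do not grow with $T$.

| Guarantee | $H<\frac12$ | $H=\frac12$ | $H>\frac12$ |
|---|---|---|---|
| AdaHedgeD, bound (1) | $n^{H/2}\sqrt T$ | $n^{1/4}\sqrt T$ | $n^{H/2}\sqrt T$ |
| Replication; Esposito et al. (2026) | $\sqrt{nT}$ | $\sqrt{nT}$ | $\sqrt{nT}$ |
| Thm. 6 | $\sqrt{LT}$ | $\log(2n)\sqrt{LT}$ | $n^{H-1/2}\sqrt{LT}$ |

The improvement is polynomial in $n$ for every $H\in(0,1)$. The two earlier bounds take their listed orders on one and the same instance: $d=1$, $|g_t|=1$ and $\tilde g_t-g_t=\frac12(n^{H-1}+(-1)^t)$. Taking the better of them therefore does not close the gap.

**Related work.** Setting $\lambda_t$ from observed gaps follows AdaHedge (van Erven et al., 2011) and its delayed version by Flaspohler et al. (2021), whose tuning argument we reuse for the plain rounds. The test based on $P_t$ is what lets anchored rounds coexist with their bound.

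## 5 Lower Bounds

In this section $W=[-1,1]$, the losses are linear, and $\mathrm{Regret}_T=\max_u\mathrm{Regret}_T(u)$. Learners may randomize and may know all parameters. Both results are proved in App. H.

**Theorem 7 (The iterated logarithm is necessary).** *There is a universal constant $c>0$ with the following property. For all $D\ge0$ and $T\ge n$, there is a distribution over sequences of losses and hints under which $\|\epsilon\|_{U^2}\le\sqrt T$ and $\Gamma\le14n^{3/2}$ always hold, and every learner has*

$$\mathbb E\,\mathrm{Regret}_T\ge c\sqrt{LT}.$$

Letting $T\to\infty$ shows that the coefficient of $\|\epsilon\|_{U^2}$ in Thm. 6 has the optimal order for every $D$. The next result shows that the multiscale sum in Prop. 2(4) is also sharp.

**Theorem 8 (Minimax regret for a given modulus).** *Let $\omega:\{0,1,\dots\}\to[0,\infty)$ be concave, non-decreasing and constant from $n$ onward, with $\omega(0)=0<\omega(1)$. Let $\Omega=\sum_{k\ge0}2^{-k/2}\omega(2^k)$ and $T\ge2n$. Consider all sequences of losses and hints with*

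$$|\epsilon_t-\epsilon_s|\le\omega(t-s)\qquad\text{for }0\le s\le t\le T.$$

*The minimax expected regret over this class lies between $\frac1{44}\Omega\sqrt T$ and $\frac52\Omega\sqrt T$.*

For $\omega(j)=\min(j,n)^H$ with fixed $H\in(0,1]$, the minimax regret is therefore $\Theta(\sqrt T)$ if $H<\frac12$, $\Theta(\log(2n)\sqrt T)$ if $H=\frac12$, and $\Theta(n^{H-1/2}\sqrt T)$ if $H>\frac12$. By Prop. 2(4), the leading term of AnchorHedgeD is within a factor $O(\sqrt L)$ of the minimax regret for all $\omega$ at once.

**Related work.** The square variation of an $n$-step random walk has order $n\log\log n$ (Taylor, 1972; Qian, 1998; Lewko & Lewko, 2015). The covering argument in the proof of Thm. 7 is an elementary version of the one in those works. The series $\Omega$ has the same form as the Maxwell–Woodroofe (2000) condition for martingale approximation.

## 6 Conclusion

When hint errors are measured in the $U^2$ norm, the optimal remaining dependence of the leading regret term on the delay is $\sqrt{\log\log D}$. One self-tuned algorithm attains this dependence while keeping the AdaHedgeD guarantee. The numerical constants in the new branch are large and have not been optimized, and we have not evaluated the algorithm empirically. We also do not know the best possible form of the single-window term $\Gamma$.

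## A Extended Literature Review

**Delay without optimism.** Replication, which assigns the rounds to several undelayed learners, is due to Weinberger & Ordentlich (2002) and Joulani et al. (2013). Joulani et al. (2016) and Hsieh et al. (2022) prove adaptive bounds in terms of products of subgradient norms. Ryabchenko et al. (2026) give a reduction that adapts to the total delay and can skip rounds with very long delays.

**Delay with optimism.** Hsieh et al. (2022) show, for unconstrained Euclidean problems, that the optimistic step should be larger than the update step. Solving for $y_t$ in AFTRL produces a similar extrapolation. Abdullah et al. (2026) apply the reduction of Flaspohler et al. to dynamic regret. Esposito et al. (2026) also obtain negative terms that yield fast rates in games, which we do not pursue.

**Analysis.** Prop. 2(4) is a discrete form of the known embedding of the Besov space $B^{1/2}_{2,1}$ in $U^2$. The telescoping in Lem. 3 is also the mechanism behind Zames–Falb (1968) multipliers.

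## B Proof of Lem. 1: Gap bounds

Strong convexity gives $\langle y',w\rangle+\lambda\psi(w)\ge\Phi_\lambda(y')+\frac\lambda2\|w-w_\lambda(y')\|^2$ for all $w\in W$. Taking $w=w_\lambda(y)$ yields

$$\langle y-y',w_\lambda(y)\rangle\le\Phi_\lambda(y)-\Phi_\lambda(y')-\tfrac\lambda2\|w_\lambda(y)-w_\lambda(y')\|^2 .\tag{2}$$

Adding (2) to its copy with $y$ and $y'$ exchanged shows that $\lambda\|w_\lambda(y)-w_\lambda(y')\|\le\|y-y'\|_*$.

Since $\psi\ge0$, the function $\Phi_\lambda$ is non-decreasing in $\lambda$, and $\Phi_\lambda(0)\ge0$. Hence

$$\textstyle\sum_t\langle g_t,w_t\rangle\le\delta_{1:T}+\Phi_{\lambda_T}(S_T)\le\delta_{1:T}+\langle S_T,u\rangle+\lambda_T\psi(u).$$

The regret bound follows from the convexity of the losses.

Now fix $t$, $\lambda=\lambda_t$ and $\theta\in[0,1]$. Let $y=S_t+\theta\epsilon_t$, $v=w_\lambda(y)$ and $\bar w=w_\lambda(S_t)$. Adding (2) for the pairs $(y,S_{t-1})$ and $(S_t,y)$ gives

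$$\delta_t\le\langle g_t,w_t-v\rangle+\theta\langle\epsilon_t,\bar w-v\rangle-\tfrac\lambda2\|\bar w-v\|^2 .$$

With $\theta=0$ we get $\delta_t\le\Delta\|g_t\|_*$ for any play. In a plain round, $\theta=1$ gives $v=w_t$ and so $\delta_t\le\Delta\|\epsilon_t\|_*$. In a plain round we also have $\lambda\|w_t-v\|\le(1-\theta)\|\epsilon_t\|_*$, and therefore

$$\lambda\delta_t\le(1-\theta)\|g_t\|_*\|\epsilon_t\|_*+\tfrac12\theta^2\|\epsilon_t\|_*^2 .$$

The minimum of the right side over $\theta\in[0,1]$ is $b_t$. ∎

## C Proof of Prop. 2: Upper bounds on the $U^2$ norm

Part 1 uses the single step sequence whose intervals are singletons.

For part 2, the incidence matrix of points and intervals is totally unimodular. Hence $p$ is the mean of a random vector $\chi$ with entries in $\{0,1\}$ that satisfies the same constraints. The intervals with $\chi_j=1$ are disjoint. Thus $\epsilon=\mathbb E\sum_j\chi_j(v_j/p_j)\mathbf 1_{I_j}$ is a finite average of step sequences. By Jensen's inequality, their mean cost is at most $(\sum_j\|v_j\|_*^2/p_j)^{1/2}$.

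Part 3 is part 2 with $I_s=[s,s+D]\cap[T]$, $v_s=\tilde g_s-g_s$ and $p_s=1/n$.

For part 4, consider the averages $2^{-k}\epsilon_{t-2^k+1:t}$. They equal $\epsilon_t$ at $k=0$ and tend to $0$ as $k\to\infty$. Telescoping them gives

$$\epsilon=\sum_{k\ge0}\sum_{s=1}^Tv_{k,s}\mathbf 1_{[s,s+2^k)\cap[T]},\qquad v_{k,s}=2^{-k-1}(\epsilon_s-\epsilon_{s-2^k}).\tag{3}$$

Apply part 2 to each level $k$ with $p_s=2^{-k}$. Then sum over $k$ using the triangle inequality and the continuity of the norm. ∎

## D Proof of Lem. 3: AFTRL gap bound

Let $\phi_j=\sum_s\mu_j(s)\Phi_\lambda(y_s)$. For $j>\tau$ we have $\sum_{s<j}p_{s,j}=\mu_j(j)$. It follows that

$$Y_j-Y_{j-1}=\sum_{s<j}p_{s,j}(y_j-y_s),\qquad\phi_j-\phi_{j-1}=\sum_{s<j}p_{s,j}\big(\Phi_\lambda(y_j)-\Phi_\lambda(y_s)\big).$$

Applying (2) to each pair $(y_j,y_s)$ gives

$$\langle Y_j-Y_{j-1},w_j\rangle\le\phi_j-\phi_{j-1}-\frac\lambda2\sum_{s<j}p_{s,j}\|w_j-w_s\|^2 .$$

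Since $y_\tau=Y_\tau$, inequality (2) also gives $\langle Y_\tau-S_{\tau-1},w_\tau\rangle\le\phi_\tau-\Phi_\lambda(S_{\tau-1})$.

Add these inequalities for $j=\tau,\dots,t$. By summation by parts, the left sides total

$$\sum_{s=\tau}^t\langle g_s,w_s\rangle+\langle\zeta_t,w_t\rangle-\sum_{s=\tau}^{t-1}\langle\zeta_s,w_{s+1}-w_s\rangle .$$

On the right, concavity gives $\phi_t\le\Phi_\lambda(Y_t)\le\Phi_\lambda(S_t)+\langle\zeta_t,w_\lambda(S_t)\rangle$. Rearranging and using $\langle\zeta_t,w_\lambda(S_t)-w_t\rangle\le\Delta\|\zeta_t\|_*$ proves the claim. ∎

## E Proof of Lem. 4: Capturing the square variation online

Assume $V>0$. We count firings and dampings only at rounds $t_0<t<t_1$. Define the following quantities.

- $q_t=\|w_{t+1}-w_t\|$ and $Q=\sum_{t=t_0}^{t_1-1}q_t^2$.
- $Z=\sum_t z_t$.
- $J_k$ is the number of firings of scale $k$.
- $F$ is the sum of $m_kr_k^2$ over all firings, where $m_k$ is the mass just before the firing.

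**Step 1: $G$ controls $Q$ and $F$.** Fix $t\in[t_0,t_1-1]$. We have $p_{t,t+1}\ge\frac34-\frac14=\frac12$. A scale that fires at $t$ removes its mass $m_k$ from its old anchor $\sigma<t$, and so contributes $m_k$ to $p_{\sigma,t+1}$. Since $\|w_t-w_\sigma\|\ge r_k$, we have $\|w_{t+1}-w_\sigma\|^2\ge\frac12r_k^2-q_t^2$. The masses of the firing scales total at most $\frac14$. Therefore

$$\sum_{s\le t}p_{s,t+1}\|w_{t+1}-w_s\|^2\ge\frac14q_t^2+\frac12\sum_{k\text{ fires at }t}m_kr_k^2 .$$

Summing over $t$ gives

$$Q+2F\le4G.\tag{4}$$

**Step 2: the total damping is small.** The potential $\sum_kr_k^2m_k$ starts at zero and stays nonnegative. Firings raise it by $F+2^{-L}\sum_kr_k^2J_k$ in total. By the minimality of $z_t$, the damping at round $t$ lowers it by

$$\int_0^{z_t}\sum_km_ke^{-x/r_k^2}\,dx\ge\frac{z_t}4 .$$

Hence $Z\le4F+4\cdot2^{-L}\sum_kr_k^2J_k$.

The plays at successive anchors of scale $k$ are at least $r_k$ apart, so $r_k^2J_k\le V^2$. In particular, scales with $r_k>V$ never fire. At most $\frac12\log_2n+1$ scales have $r_k\in(V/\sqrt n,V]$. Since $J_k\le n$, the smaller scales contribute at most $\frac43V^2$ together. Thus $\sum_kr_k^2J_k\le\frac12\log_2(64n)V^2$, and

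$$Z\le4F+2\cdot2^{-L}\log_2(64n)\,V^2 .\tag{5}$$

**Step 3: every displacement is paid for locally.** Fix $t_0\le s<t\le t_1$ and let $\rho=\|w_t-w_s\|$. We claim that

$$\rho^2\le93L\,z_{s+1:t-1}+8L\sum_{j=s}^{t-1}q_j^2+16L^2r_K^2 .\tag{6}$$

This is clear if $\rho<4Lr_K$. Otherwise, since $\rho\le r_0$, some scale $k$ has $\rho/(8L)<r_k\le\rho/(4L)$. Let $f_1<\dots<f_J$ be its firing times strictly between $s$ and $t$, and put $f_{J+1}=t$.

Suppose first that $J\le2L-2$. The points $w_s$ and $w_{f_1-1}$ lie within $r_k$ of the play at a common anchor. For $1\le i\le J$, the point $w_{f_{i+1}-1}$ lies within $r_k$ of $w_{f_i}$. The triangle and Cauchy–Schwarz inequalities give

$$\rho\le(J+2)r_k+\sum_{i=1}^{J+1}q_{f_i-1}\le\frac\rho2+\Big(2L\sum_{j=s}^{t-1}q_j^2\Big)^{1/2},$$

which implies (6).

Suppose instead that $J\ge2L-1$. The first firing makes $m_k$ at least $2^{-L}$, and each later firing at least doubles it. At the end of round $f_J$ we therefore have

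$$\tfrac14\ge m_k\ge2^{J-1-L}\exp(-z_{s+1:t-1}/r_k^2).$$

Thus $z_{s+1:t-1}\ge Lr_k^2\ln2$. It follows that $\rho^2<64L^2r_k^2\le93L\,z_{s+1:t-1}$, which again implies (6).

**Step 4: conclusion.** Sum (6) over the at most $n$ consecutive pairs of a sequence attaining $V^2$, and apply (5):

$$V^2\le372LF+8LQ+16nL^2r_K^2+186L\,2^{-L}\log_2(64n)\,V^2 .$$

The definition of $L$ gives $2^{L/2}\ge64\log_2(64n)$. Since $L\ge18$, we also have $2^{L/2}\ge6L$. The last term is therefore at most $V^2/2$. Rearranging and applying (4) gives

$$V^2\le372L(2F+Q)+32nL^2r_K^2\le1488LG+32nL^2r_K^2 .\qquad∎$$

## F Proof of Thm. 5: Multiscale AFTRL regret

We apply Lem. 3 with $\zeta_s=\epsilon_s-\epsilon_{s-n}$. Its first term is at most $2\Delta\max_s\|\epsilon_s\|_*$. Let $\mathcal V^2$ be the sum, over all blocks with $t_0\le t$, of the quantity $V^2$ from Lem. 4 with $t_1=\min(t_0+n,t)$.

Put $x_s=w_{s+1}-w_s$ for $\tau\le s<t$, and $x_s=0$ otherwise. An interval of length at most $n$ meets at most two of the ranges $[t_0,t_0+n-1]$. Any disjoint family of such intervals therefore has $\sum_I\|x_I\|^2\le2\mathcal V^2$.

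For a step sequence $f=\sum_Iv_I\mathbf 1_I$, we have

$$\sum_s\langle f_s-f_{s-n},x_s\rangle=\sum_I\langle v_I,\ x_{I\setminus(I+n)}-x_{(I+n)\setminus I}\rangle .$$

Each of $\{I\setminus(I+n)\}_I$ and $\{(I+n)\setminus I\}_I$ is a disjoint family of intervals of length at most $n$. By Cauchy–Schwarz, the display is at most $2\sqrt2\,\mathcal V\,\mathrm{cost}(f)$. Summing over a decomposition of $\epsilon$ and taking the infimum gives

$$\textstyle\sum_{s=\tau}^{t-1}\langle\zeta_s,x_s\rangle\le2\sqrt2\,\mathcal V\,\|\epsilon\|_{U^2}.$$

By Lem. 4, the choice of $K$ and $\sum_{t_0}t_0^{-2}\le2$, the negative term in Lem. 3 is at most

$$-\frac{\lambda\mathcal V^2}{3000L}+\frac{\gamma\alpha\lambda}8 .$$

Maximizing the sum of these two bounds over $\mathcal V$ proves the gap bound. The regret statement follows from Lem. 1. ∎

## G Proof of Thm. 6: AnchorHedgeD regret

We first show that $P_t$ controls the unobserved window.

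**Lemma 9 (Window bound).** *For all $t\in[T]$, we have $\Delta\sum_{s=t-D}^t\|g_s\|_*\le P_t+2A$ and $P_t\le\Gamma$.*

*Proof.* Let $x_{t-n}=S_{t-n}$, and let $x_s=\hat S_s$ for $t-D\le s\le t$. Let $s_1<\dots<s_j$ be the rounds of this window with $\|\epsilon_s\|_*\le\|g_s\|_*$, and put $s_0=t-n$. Then

$$g_{s_i}=(x_{s_i}-x_{s_{i-1}})-\epsilon_{s_i}+\mathbf 1\{i>1\}\,\epsilon_{s_{i-1}}-g_{s_{i-1}+1:s_i-1}.$$

Take norms, sum over $i$, and add $\|g_s\|_*$ for the other rounds of the window. The differences of $x$ contribute at most $P_t/\Delta$. Each round $s$ of the window contributes at most $2\min(\|\epsilon_s\|_*,\|g_s\|_*)$ in addition. This proves the first claim.

The second follows from $\hat S_{t-D}-S_{t-n}=g_{t-D}+\epsilon_{t-D}$ and $\hat S_s-\hat S_{s-1}=g_s+\epsilon_s-\epsilon_{s-1}$. ∎

Let $\eta_t=(\delta_t)_+$ in plain rounds and $\eta_t=0$ in anchored rounds. Put $\Sigma=\eta_{1:T}$. The sequence $\lambda_t$ is non-decreasing, and $\alpha\lambda_t\le B_t=\eta_{1:t-n}\le\Sigma$.

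**Step 1: reduction to $\Sigma$.** At an anchored round $t$, Lems. 1 and 9 and the test in rule 1 or rule 2 give

$$E_t\le E_{t-n}+P_t+2A\le\gamma\alpha\lambda_t+2A.\tag{7}$$

Since $E_t$ does not change in plain rounds, $E_T\le\gamma\Sigma+2A$. By Lem. 1,

$$\mathrm{Regret}_T(u)\le\lambda_T\psi(u)+\Sigma+E_T\le\Big(\frac{\psi(u)}\alpha+1+\gamma\Big)\Sigma+2A .$$

**Step 2: $\Sigma\le M$.** This is the AdaHedgeD tuning argument. Lem. 1 gives $\eta_t\le a_t$ and $\eta_tB_t\le\alpha b_t$. Hence

$$\Sigma^2=\sum_t\big(\eta_t^2+2\eta_tB_t+2\eta_t\,\eta_{t-D:t-1}\big)\le\sum_t(a_t^2+2\alpha b_t)+2\Sigma\max_ta_{t-D:t-1}.$$

Solving this quadratic inequality gives $\Sigma\le M$.

**Step 3: a run with large $\lambda$ never ends.** Put $N=\sqrt{\alpha L}\,\|\epsilon\|_{U^2}+\Gamma$ and $B^*=140N/\gamma$. Consider a run that starts at round $\tau$ with $B=B_\tau\ge B^*$.

Rule 2 gives $E_{\tau-n}\le\gamma B/2$. By Lem. 1, $E_s\le\gamma B/2+\Gamma$ for $\tau-n\le s<\tau$. Suppose that the run includes round $t-1$. Then Thm. 5 and $P_t\le\Gamma$ give

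$$E_{t-n}+P_t\le\frac{\gamma B}2+4\Gamma+\frac{6000N^2}B+\frac{\gamma B}8\le\Big(\frac58+\frac4{140}+\frac{6000}{140^2}\Big)\gamma B\le\gamma B .$$

Rule 1 therefore applies at round $t$. By induction, the run lasts through round $T$.

**Step 4: $\Sigma\le300N/\gamma$.** If no round is plain, then $\Sigma=0$. Otherwise let $t$ be the last plain round. By Step 3, every earlier run had $\alpha\lambda<B^*$, so (7) gives $E_{t-n}\le\gamma B^*+2A$.

Rule 2 failed at round $t$, and $A,P_t\le\Gamma$. Hence $\gamma B_t/2\le\gamma B^*+3\Gamma$. We conclude that

$$\Sigma=B_t+\eta_{t-D:t}\le2B^*+\frac{6\Gamma}\gamma+A\le\frac{300N}\gamma .$$

Steps 1, 2 and 4 prove the theorem. ∎

## H Proofs of Thms. 7 and 8: Lower bounds

### H.1 Realizing a prescribed error sequence

Let $\xi_1,\dots,\xi_T$ be independent random variables, and let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$. Let each $\epsilon_t$ be bounded and $\mathcal F_{\min(t+D,T)}$-measurable. Define

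$$e_t=\epsilon_t-\epsilon_{t-1},\qquad g_t=\mathbb E[e_t\mid\mathcal F_{t-1}]-e_t,\qquad h_t=\epsilon_t+g_{t-D:t}.$$

The losses $\ell_t(w)=g_tw$ and the hints $h_t$ have error sequence $\epsilon$.

Each $g_s$ with $s\le t-n$ is $\mathcal F_{t-1}$-measurable. So is $h_t=\sum_{s\le t}\mathbb E[e_s\mid\mathcal F_{s-1}]-S_{t-n}$. Thus everything the learner sees before playing $w_t$ is $\mathcal F_{t-1}$-measurable. It follows that $\mathbb E[g_tw_t]=0$ and $\mathbb E\,\mathrm{Regret}_T=\mathbb E|S_T|$.

Let $X\in[-1,1]$ be $\mathcal F_T$-measurable, and put $X_t=\mathbb E[X\mid\mathcal F_t]$. Then

$$\mathbb E\,\mathrm{Regret}_T\ge-\mathbb E[XS_T]=\mathbb E\sum_te_t(X-X_{t-1})=\mathbb E\sum_t\epsilon_t(X_t-X_{t-1}).\tag{8}$$

### H.2 Proof of Thm. 7

Let the $\xi_t$ be uniform random signs. Let $m$ be the largest power of two with $m\le n$, and put $T'=m\lfloor T/m\rfloor\ge T/2$. Call a dyadic interval $I\subseteq[T']$ with $|I|\le m$ *heavy* if $|\xi_I|\ge\beta\sqrt{|I|}$.

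We first choose $\beta$ so that each $t\in[T']$ lies in a heavy interval with probability at least $\frac12$. The value $\beta=1$ works, because singletons are then heavy.

We claim that $\beta=\sqrt r/5$ also works whenever $r$ is a power of two with $r+16^r\le\log_2m$. Let $I_k$ be the dyadic interval of length $2^k$ that contains $t$. For $r\le k<r+16^r$, split $I_{k+1}\setminus I_k$ into $r$ equal parts. By the Paley–Zygmund inequality and symmetry, the signs in each part sum to at least $\frac12\sqrt{2^k/r}$ with probability at least $\frac3{32}>\frac1{16}$. Hence

$$\Pr\big(\xi_{I_{k+1}\setminus I_k}\ge\tfrac12\sqrt{r2^k}\big)\ge16^{-r}.$$

These $16^r$ events are independent, so one of them occurs with probability at least $1-1/e$. In that case $I_k$ or $I_{k+1}$ is heavy, because $(1+\sqrt2)/5<\frac12$. This proves the claim. The largest available $\beta$ satisfies $\beta\ge c'\sqrt L$ for a universal $c'>0$.

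Let $R=\lceil2\sqrt T\rceil$, and let $\theta$ be the first time at which $|\xi_{1:t}|=R$, with $\theta=\infty$ if there is none. Kolmogorov's inequality gives $\Pr(\theta\le T)\le\frac14$. Take $X=\xi_{1:\min(\theta,T)}/R$, so that $X_t=\xi_{1:\min(\theta,t)}/R$.

The maximal heavy intervals are disjoint. Let $\mathcal I$ consist of those whose right endpoint is at most $\theta$, and set

$$\epsilon=\sum_{I\in\mathcal I}\operatorname{sign}(\xi_I)\sqrt{|I|}\,\mathbf 1_I .$$

For $t\le T'$, the value $\epsilon_t$ is determined by the signs up to the end of the length-$m$ dyadic interval containing $t$. For $t>T'$ it is zero. So App. H.1 applies.

This $\epsilon$ is a step sequence of cost at most $\sqrt T$. Also $|\epsilon_t|\le\sqrt n$, $|e_t|\le2\sqrt n$ and $|g_t|\le4\sqrt n$, so $\Gamma\le14n^{3/2}$. Each $t\in[T']$ is covered by $\mathcal I$ with probability at least $\frac14$. By (8),

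$$\mathbb E\,\mathrm{Regret}_T\ge\frac1R\,\mathbb E\sum_{I\in\mathcal I}\sqrt{|I|}\,|\xi_I|\ge\frac\beta R\cdot\frac{T'}4\ge\frac{\beta\sqrt T}{24}.\qquad∎$$

### H.3 Proof of Thm. 8

**Lower bound.** Let $\nu_j=2\omega(j)-\omega(j-1)-\omega(j+1)\ge0$. Then $\omega(i)=\sum_{j=1}^n\nu_j\min(i,j)$. Take standard Gaussian $\xi_t$, and set

$$X=\operatorname{sign}(\xi_{1:T}),\qquad\epsilon=\frac12\sum_{I\subseteq[T],\ |I|\le n}\nu_{|I|}\operatorname{sign}(\xi_I)\mathbf 1_I ,$$

where the sum is over intervals. Each $\epsilon_t$ is $\mathcal F_{\min(t+D,T)}$-measurable. At most $2\min(t-s,j)$ intervals of length $j$ contain exactly one of $s$ and $t$, so $\epsilon$ obeys the modulus $\omega$.

For $I=[i,i']$, the variable $\operatorname{sign}(\xi_I)$ is $\mathcal F_{i'}$-measurable, centered, and independent of $\mathcal F_{i-1}$. Hence

$$\mathbb E[\operatorname{sign}(\xi_I)(X_{i'}-X_{i-1})]=\mathbb E[\operatorname{sign}(\xi_I)X]=\frac2\pi\arcsin\sqrt{|I|/T}\ge\frac2\pi\sqrt{|I|/T}.$$

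There are at least $T/2$ intervals of each length $j\le n$. So (8) gives $\mathbb E\,\mathrm{Regret}_T\ge\frac{\sqrt T}{2\pi}\sum_j\nu_j\sqrt j$. Finally, $\sum_k2^{-k/2}\min(2^k,j)\le7\sqrt j$, so $\Omega\le7\sum_j\nu_j\sqrt j$. The lower bound follows because $14\pi<44$.

**Upper bound.** Use a single AFTRL run with $\tau=1$, $\psi(w)=w^2/2$ and $Y_t=\hat S_t$. Draw $k$ with probability $\pi_k=2^{-k/2}\omega(2^k)/\Omega$, and then draw $J$ uniformly from $\{0,\dots,2^k-1\}$. Let $\mu_t$ be the law of $\max(1,t-J)$. These distributions are admissible, and $p_{s,s+2^k}\ge\pi_k2^{-k}$.

By (3), the middle term in Lem. 3 at $t=T$ equals

$$\sum_{k,s}v_{k,s}\,(w_{\min(s+2^k,T)}-w_s),\qquad\text{where }|v_{k,s}|\le2^{-k-1}\omega(2^k).$$

For each $k$, at most $\min(2^k,T)\le\sqrt{2^kT}$ indices $s$ have $s+2^k>T$. The corresponding values $|v_{k,s}|$ total at most $\frac12\Omega\sqrt T$, and these $v_{k,s}$ sum to $\epsilon_T$. Since $\Delta=2$, these terms and $\Delta|\epsilon_T|$ together contribute at most $2\Omega\sqrt T$.

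Every other term, combined with the negative term for the pair $(s,s+2^k)$, contributes at most

$$\frac{v_{k,s}^2}{2\lambda\pi_k2^{-k}}\le\frac{\pi_k\Omega^2}{8\lambda}.$$

By Lem. 1, the regret is at most $\frac\lambda2+\frac{T\Omega^2}{8\lambda}+2\Omega\sqrt T$. Taking $\lambda=\frac12\Omega\sqrt T$ completes the proof. ∎

## I Extension to Variable Delays

Suppose now that $g_s$ arrives at the end of round $s+d_s\le T$. The delays are arbitrary and unknown, apart from an upper bound $d_s\le D$. This bound enters the regret only through $L$, so the horizon can serve as $D$.

Let $O_t=\{s\le t:s+d_s\ge t\}$ be the set of rounds still unobserved at round $t$. Before playing, the learner receives a guess $\tilde g_t$. Define

$$\epsilon_t=\sum_{s\in O_t}(\tilde g_s-g_s),\qquad c_s=\|g_s-\tilde g_s\|_*,\qquad\kappa_s=\max_{s\le t\le s+d_s}|O_t|,\qquad\Gamma'=\Delta\max_{t\in[T]}\sum_{s\in O_t}c_s .$$

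Both $\hat S_t=S_t+\epsilon_t$ and $\epsilon_{t-n}$ are observable at round $t$. Lems. 1, 3 and 4 and Thm. 5 therefore hold unchanged.

The number $\kappa_s$ is the congestion of Esposito et al. (2026), whose bound has leading term of order $(\sum_s\kappa_sc_s^2)^{1/2}$. Prop. 2(2) with $p_s=1/\kappa_s$ shows that $\|\epsilon\|_{U^2}$ never exceeds this quantity.

The algorithm keeps a budget $B$ and uses $\lambda=B/\alpha$. It cycles through three modes.

- **Plain.** Play $w_\lambda(\hat S_t)$.
- **Multiscale.** Play a multiscale run with $\gamma=1$.
- **Congestion.** Play an AFTRL run with $Y_t=\hat S_t$. For $s\in O_t$ with $\tau\le s<t$, let $\mu_t(s)=1/\max_{s\le j\le t}|O_j|$, and put the remaining mass on $t$. This adapts the congestion weighting of Esposito et al.

Define $R_0=0$ and

$$R_t=\max_{u\in W}\ \sum_{s\le t}\langle g_s,w_s-u\rangle-\lambda_t\psi(u).$$

Start in plain mode with $B=0$. In round $t$, take the candidate play of the current mode. Compute the value $\tilde R$ that $R_t$ would have for this candidate if each $g_s$ with $s\in O_t$ were replaced by $\tilde g_s$. If $\tilde R\le B$, play the candidate. Otherwise double $B$ (or set $B=\tilde R$ if $B=0$), start the next mode afresh at round $t$, and repeat.

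**Theorem 10 (Regret with variable delays).** *For all $u\in W$, this algorithm satisfies $\mathrm{Regret}_T(u)\le1121\big(\frac{\psi(u)}\alpha+1\big)N'$, where*

$$N'=\Gamma'+\sqrt\alpha\,\min\Big\{\sqrt{b_{1:T}},\ \ \sqrt L\,\|\epsilon\|_{U^2},\ \ \sqrt{\textstyle\sum_s\kappa_sc_s^2}\Big\}.$$

*Proof.* We first analyze the congestion mode. Its distributions are admissible, because $\mu_t(s)$ is non-increasing for $t>s$ and $\mu_t(t)\ge1/|O_t|\ge\mu_{t+1}(t)$. Moreover, $p_{s,s+d_s+1}\ge1/\kappa_s$ for $s\ge\tau$.

Expand the middle term of Lem. 3 using $\epsilon=\sum_s(\tilde g_s-g_s)\mathbf 1_{[s,s+d_s]}$. An interval $[s,s+d_s]$ contained in $[\tau,t-1]$ contributes at most $\kappa_sc_s^2/(2\lambda)$ when combined with its negative term. Any other interval that meets $[\tau,t-1]$ has $s\in O_\tau\cup O_t$, and these contribute at most $2\Gamma'$ in total. Since $\Delta\|\epsilon_t\|_*\le\Gamma'$, this mode satisfies

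$$\delta_{\tau:t}\le3\Gamma'+\frac1{2\lambda}\sum_s\kappa_sc_s^2 .$$

Call the period between two changes of $B$ a *stage*. Call a mode *good* if it corresponds to the smallest entry in the definition of $N'$. By the last display, Lem. 1 and Thm. 5, a stage in a good mode with $B>0$ that starts at round $\tau$ has

$$\delta_{\tau:t}\le3N'+\frac{6000N'^2}B+\frac B8 .$$

These inequalities hold for arbitrary vectors $g_s$. They therefore also hold when $w_t$ is a candidate that is not played.

We always have $|\tilde R-R_t|\le\Gamma'$. Since $\Phi_\lambda$ is non-decreasing in $\lambda$, we also have $R_t\le R_{t-1}+\delta_t$. An accepted play thus has $R_t\le B+\Gamma'$, so a stage with budget $B$ begins with $R_{\tau-1}\le B/2+\Gamma'$. In a good mode, every candidate therefore has

$$\tilde R\le\frac58B+5N'+\frac{6000N'^2}B .$$

The right side is at most $B$ once $B\ge140N'$, and such a stage never ends.

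In the initial stage, $\tilde R\le R_{t-1}+a_t+\Gamma'\le3\Gamma'$. The first positive budget is therefore at most $3N'$. After that the budget doubles at each change, and one of any three consecutive stages is good. Hence $B\le1120N'$ throughout.

The repetition within round $t$ does not depend on $g_t$. Applying the same argument with horizon $t$ and $g_t=0$ shows that it terminates. Finally,

$$\mathrm{Regret}_T(u)\le\lambda_T\psi(u)+R_T\le\Big(\frac{\psi(u)}\alpha+1\Big)B+\Gamma',$$

which proves the claim. ∎
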